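# Fortifying Series Distribution Networks in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide a fortification budget among the $n$ nodes of a distribution network that faces a disturbance of random severity, so as to maximize the expected number of customers served. Keşrit, Çavdar, and Geunes (2025) give an $O(n^3\log(1/\epsilon))$ algorithm for series systems with S-shaped severity distributions, and heuristics for trees. We show that their series algorithm can miss the optimum, and we replace it with correct and faster algorithms.

For the standard S-shaped families, we reach accuracy $\epsilon$ in $O(\epsilon^{-\eta}n\log^2 n)$ time for every fixed $\eta>0$, apart from the tail probability that their model neglects. The tail term can be removed in time nearly quadratic in $n$ and polylogarithmic in $1/\epsilon$. Triangular distributions are solved exactly in expected $O(n\log^3 n)$ time. For arbitrary S-curves with bounded density, the optimal number of evaluations of the distribution is $\Theta(\epsilon^{-1/2})$. Finally, for every severity distribution, we give a fully polynomial-time approximation scheme, nearly linear in $n$, for trees and for networks with cycles that have bounded treewidth.

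## 1 Introduction

The customers of a power, water, or communication network depend on every facility between them and the source. Hardening one facility against a storm is useful only if the facilities upstream survive the same storm. A planner with limited funds must therefore decide both how far from the source to extend protection and how strong to make it.

Keşrit, Çavdar, and Geunes (2025), hereafter KÇG, model this decision as a continuous knapsack problem with precedence constraints. Its objective is built from the cumulative distribution function (CDF) of the severity. For most distributions used in practice, the CDF is an *S-curve*: convex up to the mode and concave beyond it. KÇG prove that the problem is NP-hard on trees. Their main algorithmic result is an $O(n^3\log(1/\epsilon))$ method for series systems, which takes $O(n^3)$ time under a triangular distribution.

That method relies on the claim that all nodes fortified strictly between the mode and the maximum level can share one level. We show that $n$ distinct levels may be needed. These levels are, however, controlled by a single multiplier. This allows us to represent each upstream portion of the network by one curve in the plane, and each choice of the last fortified node by one point. A lower-envelope computation then compares all points with all curves in almost-linear time.

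Table 1 summarizes the results. The *regular* distributions, defined in Section 3.3, include all the S-shaped families named by KÇG.

**Table 1: Summary of results**

| Network and distribution | Guarantee | Time |
|---|---|---|
| Series, regular | error $\epsilon+P(Y>1)$ | $O(\epsilon^{-\eta}n\log^2n)$ |
| Series, regular | error $\epsilon$ | $O(n^2\log^2 n\,\log^{O(1)}(1/\epsilon))$ |
| Series, triangular | exact | expected $O(n\log^3n)$ |
| Series, S-curve with bounded density | error $\epsilon$ | $O(n^2\epsilon^{-1/2}\log(n/\epsilon))$ |
| Series, arbitrary | exact | NP-hard |
| Bounded treewidth, arbitrary | factor $1-\epsilon$ | $n\,(\epsilon^{-1}\log(nW))^{O(1)}$ |

Here $Y$ is the severity, $W$ is the total number of customers, and errors are fractions of $W$. The term $P(Y>1)$ is zero when the severity lies in $[0,1]$, as in the model of KÇG. For unbounded families, it is mass that they assume to be negligible.

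Section 2 reviews earlier work. Section 3 defines the model and describes its optimal solutions. Section 4 treats series systems, Section 5 treats trees and networks with cycles, and Section 6 concludes.

## 2 Literature Review

Our problem comes from the network resilience literature (Section 2.1). Our methods draw on work on knapsack problems and in computational geometry (Section 2.2).

### 2.1 Network Resilience

Peeta et al. (2010) and Miller-Hooks et al. (2012) use stochastic programming to plan investments in transportation networks before a disaster. The closest work is that of KÇG, who introduce the model studied here. We use their monotone reformulation and their observation that one level suffices on the convex part of the CDF. Their heuristics for trees have no proven approximation ratio, and they propose networks with cycles as a direction for further research. We know of no later work that improves their bounds.

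### 2.2 Knapsack with Precedence Constraints

Ağralı and Geunes (2009) and Srivastava and Bullo (2014) study knapsack problems with S-shaped returns but no precedence constraints. Fravel et al. (2022) give fast algorithms for identical antisymmetric returns. For binary decisions, Johnson and Niemi (1983) give approximation schemes on trees, and Dey et al. (2023) give one for connected knapsack on graphs of bounded treewidth. Section 5 applies this kind of dynamic programming to many fortification levels.

Several of our other tools are classical. Pooling variables along a concave hull comes from isotonic regression (Barlow et al., 1972). We use the theory of lower envelopes (Sharir and Agarwal, 1995), polynomial approximation on graded meshes, and chord approximation of convex functions (Rote, 1992). Our exact algorithm uses the familiar device of raising a threshold to the value of a random candidate that exceeds it. What is new is the reduction of the series problem to a planar envelope problem with almost linearly many arcs.

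## 3 Problem Definition and Model Properties

Section 3.1 states the problem, Section 3.2 describes the structure of optimal solutions, and Section 3.3 expresses them through four parameters. Proofs not given in the text appear in the Appendix.

### 3.1 Problem Formulation

The network has $n\ge2$ nodes, all reachable from the source, node 1. Node $k$ serves $w_k\ge0$ customers and can be fortified to a level $x_k\in[0,1]$ at cost $c_kx_k$, where $c_k>0$. The budget is $B>0$. Node $k$ survives if $Y\le x_k$, where $Y$ has CDF $F$. It is served if all nodes on some path from the source to $k$ survive, that is, if $Y$ is at most
$$t_k(x)=\max_{\text{paths }\mathcal P\text{ from }1\text{ to }k}\ \min_{l\in\mathcal P}x_l .$$
We maximize $\sum_k w_kF(t_k(x))$ subject to the budget, and write $z^*$ for the optimal value.

Replacing $x$ by $t(x)$ leaves $t(x)$ unchanged and does not increase the cost. For a series system, the problem is therefore
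$$[KP_F]\qquad \max\Big\{\sum_k w_kF(x_k):\ \sum_kc_kx_k\le B,\ \ 1\ge x_1\ge\dots\ge x_n\ge0\Big\}.$$
A feasible solution is *$\epsilon$-optimal* if its value is at least $z^*-\epsilon W$, where $W=\sum_kw_k$ and $0<\epsilon<1/2$.

In the series algorithms we make three normalizations. A node without customers is merged with its successor, or deleted if it is last, so all $w_k$ are positive. We scale so that $B=W=1$. We also subtract the constant $F(0)$ from $F$. Let $C_i=\sum_{k\le i}c_k$ and $W_i=\sum_{k\le i}w_k$. We will sometimes drop the bound $x_1\le1$, so we let $z^*_u$ denote the optimum under the bound $x_1\le u$, for $u\in\{1,\infty\}$.

Running times count arithmetic operations, comparisons, and evaluations of $F$ and its density $f$. The mode is given. We use the following result on quantifier elimination (Basu et al., 2006). A first-order formula over the reals, with a bounded number of variables and polynomials of degree at most $r$, can be made quantifier-free in $r^{O(1)}$ operations when the number of polynomials is bounded. Numbers defined by such formulas can be compared within the same bound. In particular, polynomial optimization problems of this size take $r^{O(1)}$ operations.

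### 3.2 Model Properties and Reformulation

Let $F$ be a continuous S-curve with mode $\beta\in(0,1)$. Lemma 2 of KÇG asserts that some optimal solution uses at most one level in $(\beta,1)$. This is not the case.

**Proposition 1.** *For every $n\ge2$, there is a series system with a triangular distribution whose unique optimal solution has $n$ distinct levels in $(\beta,1)$.*

For example, take $\beta=1/2$, $c=(1,1)$, $w=(2,1)$, and $B=3/2$. The optimum is $(5/6,2/3)$, with value $8/3$. The best solution allowed by that lemma is $(3/4,3/4)$, with value $21/8$. The error is a reversed inequality between two ratios of derivatives at the end of its proof.

The corresponding statement for the convex part, from Lemma 1 of KÇG, does hold.

**Lemma 1.** *Some optimal solution has $x_k\ge\beta$ for $k\le i$, $x_k=a$ for $i<k\le j$, and $x_k=0$ for $k>j$, where $0\le i\le j\le n$ and $0\le a<\beta$.*

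To describe the first $i$ levels, take the upper concave hull of the points $(C_k,W_k)$, $0\le k\le i$. Its vertices divide $\{1,\dots,i\}$ into a family $\mathcal G_i$ of consecutive *blocks*. A block $G$ has total cost $c(G)$, total weight $w(G)$, and ratio $\rho_G=w(G)/c(G)$. The ratios decrease strictly from the first block to the last. We obtain $\mathcal G_i$ from $\mathcal G_{i-1}$ by removing some final blocks and adding one. Thus only $n$ blocks occur in all, and a stack produces them in $O(n)$ time.

For $b\ge\beta C_i$, let $V_i(b)$ be the largest value obtainable from nodes $1,\dots,i$ with budget $b$ and nonincreasing levels in $[\beta,u]$.

**Lemma 2.** *We have*
$$V_i(b)=\max\Big\{\sum_{G\in\mathcal G_i}w(G)F(y_G):\ \sum_{G\in\mathcal G_i}c(G)y_G\le b,\ \ \beta\le y_G\le u\Big\},$$
*and some maximizer is nonincreasing from block to block.*

Some assumption on the shape of $F$ is needed for efficient exact solution. The next result extends the hardness result of KÇG from trees to series systems.

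**Proposition 2.** *With a piecewise-linear CDF as part of the input, $[KP_F]$ is NP-hard on series systems.*

### 3.3 A Single-Multiplier Description

Call a function $g$ on $[0,1]$ *tame*, with constants $M\ge1$ and $\gamma\in(0,1)$, if

1. $|g(t)-g(t')|\le M|t-t'|^\gamma$ for all $t,t'$, and
2. for each $t\in(0,1)$, $g$ extends holomorphically to the disk $|z-t|<\gamma\min(t,1-t)$, with $|g|\le M$ there.

A function on $[0,L]$ is tame if it is tame after its domain is rescaled to $[0,1]$.

Suppose that $f$ is continuous on $(0,\infty)$, nondecreasing up to $\beta\in(0,1)$, and nonincreasing afterward, strictly so while positive. Put $S=f(\beta)$. For $s>0$, let $\xi(s)$ be the unique maximizer of $F(y)-sy$ over $y\ge\beta$. Thus $f(\xi(s))=s$ for $s\le S$, and $\xi(s)=\beta$ for $s\ge S$. Define
$$\xi_u(s)=\min\{\xi(s),u\},\qquad \chi_u(s)=s\,\xi_u(s),\qquad \varphi_u(s)=F(\xi_u(s)).$$
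We call $F$ *regular* if $F$ is tame on $[0,\beta]$, and $\chi_\infty$ and $\varphi_\infty$, extended continuously to $0$, are tame on $[0,S]$.

**Proposition 3.** *The triangular, beta, normal, logistic, Cauchy, log-normal, gamma (including Erlang), and Weibull distributions with mode in $(0,1)$ are regular.*

For a budget multiplier $\alpha>0$, let $x(i,j,\alpha,a)$ be the solution that gives level $\xi_u(\alpha/\rho_G)$ to each block $G\in\mathcal G_i$, level $a\in[0,\beta]$ to nodes $i+1,\dots,j$, and level zero to the rest. These levels are nonincreasing. The cost and value of this solution are
$$b_i(\alpha)+(C_j-C_i)a\qquad\text{and}\qquad v_i(\alpha)+(W_j-W_i)F(a),$$
where
$$\alpha\, b_i(\alpha)=\sum_{G\in\mathcal G_i}w(G)\chi_u(\alpha/\rho_G),\qquad v_i(\alpha)=\sum_{G\in\mathcal G_i}w(G)\varphi_u(\alpha/\rho_G).\tag{1}$$
The function $b_i$ is continuous and nonincreasing. Put $\bar\alpha_0=0$ and, for $i\ge1$,
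$$\bar\alpha_i=S\max_{G\in\mathcal G_i}\rho_G\ \text{ if }u=1,\qquad \bar\alpha_i=S\min_{G\in\mathcal G_i}\rho_G\ \text{ if }u=\infty .$$

**Lemma 3.** *Let $F$ be regular and $\delta>0$.*

*(i) Some $x(i,j,\alpha,a)$ with $\delta\le\alpha\le\max\{\delta,\bar\alpha_i\}$ has cost at most $1$ and value at least $z_u^*-\delta$. For a triangular distribution, this also holds for $\delta=0$, with $\xi(0)=1$.*

*(ii) If $u=\infty$ and $i\ge1$, the two functions in (1) are tame on $[0,\bar\alpha_i]$, with constants that depend only on $F$.*

Part (ii) means that an upstream portion has a short approximate description, however many distinct levels it contains.

## 4 Polynomially Solvable Special Cases

Section 4.1 proves our main result, which concerns regular distributions. Section 4.2 considers arbitrary S-curves.

### 4.1 Series Systems with Regular Distributions

**Theorem 1.** *Fix a regular distribution and consider a series system with $n$ nodes.*

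*(a) For every fixed $\eta>0$, a feasible solution of value at least $z^*-(\epsilon+P(Y>1))W$ can be found deterministically in $O(\epsilon^{-\eta}n\log^2n)$ time.*

*(b) An $\epsilon$-optimal solution can be found deterministically in $O(n^2\log^2n\,\log^{O(1)}(1/\epsilon))$ time.*

*(c) If the distribution is triangular, an optimal solution can be found in expected $O(n\log^3n)$ time.*

We first need a way to replace tame functions by polynomials.

**Lemma 4.** *Let $g$ be tame, let $r\ge1$ be an integer, and let $0<\delta<1/2$. Then $g$ is within $\delta$ of a piecewise polynomial of degree at most $r$ with $K=O(\delta^{-1/r}\log(1/\delta))$ pieces. This approximation can be computed in $Kr^{O(1)}$ time from $O(rK)$ values of $g$, each known to within $\delta/2^{r+2}$. The constants depend only on $M$ and $\gamma$.*

Pieces are closed intervals, and either polynomial may be used at a shared endpoint. Values of $\chi_u$ and $\varphi_u$ are found by bisection on $f$, using $\xi(s)\le\beta+1/s$. Both functions are affine for $s\ge S$. When $u=1$, they are also affine for $s\le f(1)$, and agree with $\chi_\infty$ and $\varphi_\infty$ elsewhere. Hence Lemma 4 approximates them on all of $(0,\infty)$ with at most two extra pieces.

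We also use the following consequence of the bounds on Davenport–Schinzel sequences (Sharir and Agarwal, 1995).

**Envelope bound.** Consider $\nu$ functions on an ordered set, with ties broken by index. Suppose the outcome of comparing any two of them changes a bounded number of times. Then their pointwise minimum, or maximum, consists of $O(\nu\log\nu)$ runs, each with a single winner. If the functions are the leaves of a balanced binary tree, merging computes the envelopes of all subtrees using $O(\nu\log^2\nu)$ envelope computations for pairs.

Now let $Z_1,\dots,Z_\nu$, with $\nu\ge n$, be compact sets of points $(b,v,a,p)\in\mathbb R^4$ with $p\ge0$. Suppose each is defined by a formula of bounded size and degree, and carries a label $i(Z)\in\{0,\dots,n\}$. Consider the problem
$$\max\big\{v+(W_j-W_i)p:\ (b,v,a,p)\in Z,\ \ i=i(Z)\le j\le n,\ \ b+(C_j-C_i)a\le B'\big\},\tag{2}$$
in which $Z$ and $j$ are also chosen.

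**Lemma 5.** *Given a threshold $T$, all indices $j$ for which (2) has a feasible choice of value greater than $T$ can be listed in $O(\nu\log^2\nu)$ time. Problem (2), if feasible, can be solved exactly in expected $O(\nu\log^3\nu)$ time.*

**Proof of Theorem 1(c).** Take $u=\infty$. For a triangular distribution, $S=2$, and for $0\le s\le2$ we have $\xi(s)=1-(1-\beta)s/2$ and $F(\xi(s))=1-(1-\beta)s^2/4$. Hence, on $[0,\bar\alpha_i]$,
$$b_i(\alpha)=C_i-\tfrac{1-\beta}{2}Q_i\alpha,\qquad v_i(\alpha)=W_i-\tfrac{1-\beta}{4}Q_i\alpha^2,\qquad Q_i=\sum_{G\in\mathcal G_i}\frac{c(G)^2}{w(G)}.$$
The stack gives all $Q_i$ in $O(n)$ time. Apply Lemma 5, with $B'=1$, to the $n+1$ sets
$$\{(b_i(\alpha),v_i(\alpha),a,a^2/\beta):\ 0\le\alpha\le\bar\alpha_i,\ 0\le a\le\beta\}.$$
By Lemma 3(i), the resulting solution has value $z^*_\infty\ge z^*$. Its levels are at most $1$, so it is optimal. ∎

**A surrogate problem.** For parts (a) and (b), let $\delta$ be a sufficiently small constant multiple of $\epsilon$. Apply Lemma 4 with tolerance $\delta/4$ and add $\delta/2$. This gives a piecewise polynomial $\hat F$ with $F<\hat F<F+\delta$ on $[0,\beta]$.

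We will approximate both functions in (1) to within $\delta^2$. For $\alpha\ge\delta$, this gives functions $\hat b_i$ and $\hat v_i$ within $\delta$ of $b_i$ and $v_i$. The surrogate problem is
$$\max\big\{\hat v_i(\alpha)+(W_j-W_i)\hat F(a):\ \hat b_i(\alpha)+(C_j-C_i)a\le1+2\delta\big\},\tag{3}$$
over $i\le j$, $a\in[0,\beta]$, and $\delta\le\alpha\le\max\{\delta,\bar\alpha_i\}$. By Lemma 3(i), its optimum is at least $z^*_u-2\delta$.

It suffices to find a feasible point of (3) with value at least $z^*_u-3\delta$. The corresponding $x(i,j,\alpha,a)$ costs at most $1+3\delta$ and has value at least $z^*-5\delta$. We convert it into the output in three steps.

1. Divide all levels by $1+3\delta$. Since $(y-\beta)f(y)\le1$ for $y\ge\beta$, we have $yf(y)\le1+S$ everywhere. This step therefore loses at most $3\delta(1+S)$.
2. Truncate the levels at $1$. This loses nothing if $u=1$, and at most $P(Y>1)$ if $u=\infty$.
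3. Round the levels down to multiples of $\delta$, losing at most $S\delta$. Each final level is computed by $O(\log(1/\delta))$ bisection steps.

**Proof of Theorem 1(a).** Take $u=\infty$ and $r=\lceil5/\eta\rceil$, and let $K=O(\delta^{-2/r}\log(1/\delta))$. Approximate $\chi_\infty$ and $\varphi_\infty$ to within $\delta^2/2^{r+2}$, using $O(K)$ pieces. Each of the $n$ blocks then contributes to (1) a piecewise polynomial in $\alpha$ with $O(K)$ breakpoints.

Sort all $O(nK)$ breakpoints and run through $i=1,\dots,n$. For every block currently on the stack, store at each of its breakpoints the jump in its polynomial coefficients. Keep these jumps in a balanced tree that supports prefix sums. Each block is inserted and deleted at most once, so all updates take $O(nK\log(nK))$ time. At step $i$, one prefix sum evaluates either function in (1) at any $\alpha$ in $O(\log(nK))$ time. The error is at most $\delta^2/2^{r+2}$, because the block weights sum to at most $1$.

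If $\bar\alpha_i\le\delta$, only the values at $\alpha=\delta$ are needed. Otherwise, by Lemmas 3(ii) and 4, $O(K)$ evaluations give approximations within $\delta^2$ on $[0,\bar\alpha_i]$ that have only $O(K)$ pieces. We use these to define $\hat b_i$ and $\hat v_i$.

For each $i$, each piece $I$ of the allowed range of $\alpha$, and each piece $J$ of $\hat F$, form the set
$$\{(\hat b_i(\alpha),\hat v_i(\alpha),a,\hat F(a)):\ \alpha\in I,\ a\in J\}.$$
Since $r$ is constant, this writes (3) in the form (2), with $\nu=O(nK^2)$. Bisection on $T\in[-1,2]$, using Lemma 5, finds an index $j$ whose best value is within $\delta$ of the optimum. We then optimize over all sets for this $j$ in $O(\nu)$ time. The total time is
$$O(\nu\log^2\nu\,\log(1/\delta))=O(\epsilon^{-\eta}n\log^2n).\qquad∎$$

**Proof of Theorem 1(b).** Take $u=1$ and $r=\lceil\log_2(1/\delta)\rceil$, so Lemma 4 gives $O(r)$ pieces. In this proof, $O^*$ hides factors polynomial in $r$. Fix $i$. We substitute the approximations of $\chi_1$ and $\varphi_1$ into (1) and sweep over the breakpoints. This gives $\hat b_i$ and $\hat v_i$, with $O^*(n)$ pieces, in $O^*(n\log n)$ time. For a given piece $I$ and index $j$, problem (3) can be solved in $O^*(1)$ time. We show that $O^*(n)$ pairs $(I,j)$ suffice.

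*Envelopes.* Split the pieces of $\hat F$ so that the rational function $e(y)=y\hat F'(y)/\hat F(y)$ is monotone on each. Add a last piece $[\beta,\infty)$, on which we set $\hat F=\hat F(\beta)$. For each of these $O^*(1)$ pieces $J$ and each $j>i$, define
$$H_j^J(d)=(W_j-W_i)\,\hat F\Big(\frac d{C_j-C_i}\Big)\quad\text{if }\frac d{C_j-C_i}\in J,$$
and $H_j^J(d)=-\infty$ otherwise. Here $d$ ranges over the multiples of $\delta$ in $(0,1+\delta]$.

On the interval where two such functions are both finite, the derivative of $\log(H^J_j/H^J_{j'})$ with respect to $\log d$ is
$$e\big(d/(C_j-C_i)\big)-e\big(d/(C_{j'}-C_i)\big),$$
which does not change sign. The comparison between the two functions therefore changes at most five times, at grid points that binary search can locate. By the envelope bound, the upper envelopes for all $J$ take $O^*(n\log^2n)$ time and have $O^*(n\log n)$ runs. We allow this extra factor of $\log n$ in the number of pairs.

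*Choice of pairs.* For a piece $I=[\alpha',\alpha'']$, put
$$D_I=[\,1-\hat b_i(\alpha')-\delta,\ \ 1-\hat b_i(\alpha'')+2\delta\,].$$
We solve (3) for $(I,i)$, and for every $(I,j)$ such that $j$ wins a run that meets $D_I$.

The intervals $[1-b_i(\alpha'),1-b_i(\alpha'')]$ have disjoint interiors, and $D_I$ extends its interval by at most $3\delta$ on each side. In a given envelope, the number of runs meeting $D_I$ is thus $O(1)$ plus the number of runs that start in that interior. Summing over $I$ and $J$ gives $O^*(n\log n)$ pairs.

*Correctness.* Let $(i,j,\alpha,a)$ be given by Lemma 3(i), with $\alpha\in I$. The case $j=i$ is examined directly. Otherwise, let $d$ be the least grid point with $d\ge1-b_i(\alpha)$. Then $d\in D_I$ and $d\ge(C_j-C_i)a$. Choose $J$ containing $d/(C_j-C_i)$, and let $j'$ be the winner at $d$ in its envelope. Since $\hat F\ge F$ on $[0,\beta]$ and $F$ is nondecreasing,
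$$H^J_{j'}(d)\ge H^J_j(d)\ge(W_j-W_i)F(a).$$
Set $a'=\min\{\beta,d/(C_{j'}-C_i)\}$. The point $(i,j',\alpha,a')$ is feasible for (3), because $\hat b_i(\alpha)+d\le1+2\delta$. Its value is at least $z^*-2\delta$, and the pair $(I,j')$ is examined. Summing the work over $i$ gives $O^*(n^2\log^2n)$. ∎

### 4.2 Series Systems with Arbitrary S-Curves

KÇG state their logarithmic dependence on $1/\epsilon$ for every unimodal density without flat intervals. No algorithm that accesses the distribution through evaluations achieves this over that whole class. The correct exponent is $1/2$.

**Theorem 2.** *Consider series systems and S-curves whose density is bounded by a fixed constant.*

*(a) An $\epsilon$-optimal solution can be found with $O(\epsilon^{-1/2})$ evaluations of $F$, in $O(n^2\epsilon^{-1/2}\log(n/\epsilon))$ time. A piecewise-linear S-curve with $m$ pieces is solved exactly in $O(n^2m\log(nm))$ time.*

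*(b) Any algorithm that finds an $\epsilon$-optimal solution with probability at least $2/3$ needs $\Omega(\epsilon^{-1/2})$ evaluations of $F$ and $f$. This holds even for $n=2$ and continuous, strictly unimodal densities bounded by $2$.*

When $n$ is large relative to $1/\epsilon$, the following reduction makes the dependence on $n$ linear. For example, Theorem 2(a) then takes $O(n+\epsilon^{-5/2}\log(1/\epsilon))$ time.

**Lemma 6.** *In $O(n)$ time, a series system can be reduced to one with at most $1/\epsilon$ nodes, at a loss of at most $\epsilon W$.*

## 5 Approximation Scheme for General Trees and Networks with Cycles

We now allow any severity distribution, including multimodal and discrete ones. We assume that $F$ and its quantiles can be evaluated and, as in KÇG, that the $w_k$ are integers. Arcs may be directed or undirected. Treewidth refers to the underlying undirected graph, so trees have treewidth one, and rings and series-parallel networks have treewidth at most two.

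**Theorem 3.** *Fix $\tau\ge1$. On networks of treewidth at most $\tau$, and for every severity distribution, a feasible solution of value at least $(1-\epsilon)z^*$ can be found in time $O\big(n\,(\epsilon^{-1}\log(nW))^{O(\tau)}\big)$.*

The algorithm restricts the levels to a short list of quantiles and runs a dynamic program over a shallow tree decomposition. It handles cycles by ordering the nodes so that each receives flow from an earlier one. By Proposition 2, this scheme cannot be replaced by an exact polynomial-time algorithm unless P = NP, even on a path.

## 6 Conclusion

An optimal plan for a series system may use as many levels as there are nodes, but two indices and two real parameters describe it. This description gives an almost-linear algorithm for the standard S-shaped distributions, and an exact one for triangular distributions. For trees and other networks of bounded treewidth, any prescribed accuracy is attainable in time nearly linear in the number of nodes.

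We have not removed the tail term from Theorem 1(a) at the same running time, and Theorem 1(b) pays an extra factor of about $n$ to do so. Our bounds are asymptotic, and we have not tested the algorithms computationally. Both matters are left for future work.

## A Appendix

### A.1 Proofs of Lemmas, Propositions, and Theorems

#### A.1.1 Proposition 1

Take the triangular distribution with $\beta=1/2$, unit costs, weights $w_1>\dots>w_n>0$, and $B=n-1/2$. Since $F$ is strictly increasing, an optimal solution spends the whole budget. The deficits $d_k=1-x_k$ then sum to $1/2$, so all levels are at least $1/2$ and the objective equals $W-2\sum_kw_kd_k^2$. Its unique maximizer has $d_k$ proportional to $1/w_k$. These deficits increase strictly with $k$ and lie in $(0,1/2)$. ∎

#### A.1.2 Lemma 1

The feasible set is compact, also when $u=\infty$. Choose an optimal solution with the fewest distinct levels in $(0,\beta)$. If there are at least two, move two of the corresponding groups in opposite directions at constant total cost. In either direction, stop when a moving level first meets another level, $0$, or $\beta$. The objective is convex on the resulting segment, so one of its endpoints is optimal. That endpoint has fewer levels in $(0,\beta)$, a contradiction. ∎

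#### A.1.3 Lemma 2

By the definition of the hull, the partial sums of $w_k-\rho_Gc_k$ within a block $G$ are nonpositive, and the full sum is zero. The values $F(x_k)$ are nonincreasing in $k$. Summation by parts and Jensen's inequality therefore give
$$\sum_{k\in G}w_kF(x_k)\le\rho_G\sum_{k\in G}c_kF(x_k)\le w(G)\,F\Big(\frac{\sum_{k\in G}c_kx_k}{c(G)}\Big).$$
Hence $V_i(b)$ is at most the stated maximum.

For the converse, choose a maximizer $y$ that minimizes $\sum_Gc(G)y_G^2$. Suppose $G$ precedes $G'$ and $y_G<y_{G'}$. Replace both levels by their cost-weighted mean $\bar y$. By concavity, the objective changes by at least
$$(\rho_G-\rho_{G'})\,c(G)\,(F(\bar y)-F(y_G))\ge0,$$
while the sum of squares decreases strictly. This is a contradiction. Thus $y$ is nonincreasing and is feasible for $V_i(b)$. ∎

#### A.1.4 Proposition 2

Take a Subset Sum instance with positive integers $s_1,\dots,s_n$ and target $T$. Put $y_k=1-k/n$ for $0\le k\le n$. Let $H$ be piecewise linear with $H(y_k)=1-k^2/n^2$. It is concave, with slope $g_k=(2k-1)/n$ on $[y_k,y_{k-1}]$.

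Let $F$ agree with $H$ at every $y_k$, be constant on the lower half of each interval $[y_k,y_{k-1}]$, and be linear on the upper half. Then $F$ is a CDF and $F\le H$, with equality only at the points $y_k$. Set
$$c_k=s_k,\qquad w_k=s_k/g_k,\qquad B=\sum_ks_ky_k+T/n .$$
The function $w_kH(y)-c_ky$ attains its maximum $\mu_k$ exactly on $[y_k,y_{k-1}]$. Hence $w_kF(y)-c_ky\le\mu_k$, with equality exactly at $y_k$ and $y_{k-1}$.

Every feasible solution thus has value at most $B+\sum_k\mu_k$. Equality holds if and only if the budget is tight and $x_k\in\{y_k,y_{k-1}\}$ for all $k$. Every such choice of levels is nonincreasing, and it makes the budget tight exactly when $\sum_{k:\,x_k=y_{k-1}}s_k=T$. Multiplying all weights by $\prod_k(2k-1)$ makes them integers of polynomial length. ∎

#### A.1.5 Lemma 3

(i) Take the solution in Lemma 1, and let $b\le1$ be the cost of its first $i$ nodes. If $i=0$, take $\alpha=\delta$. Otherwise, let $\alpha\ge\delta$ be the least value with $b_i(\alpha)\le b$. Since $b_i$ equals $\beta C_i\le b$ from $S\max_G\rho_G$ onward, this value exists and is at most $\max\{\delta,S\max_G\rho_G\}$.

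The level $\xi_u(\alpha/\rho_G)$ maximizes $w(G)F(y)-\alpha c(G)y$ on $[\beta,u]$. Lemma 2 therefore gives
$$V_i(b)\le v_i(\alpha)+\alpha\,(b-b_i(\alpha)).$$
If $\alpha=\delta$, replacing the solution by $x(i,j,\alpha,a)$ loses at most $\delta$, and we are done. If $\alpha>\delta$, continuity gives $b_i(\alpha)=b$, so $x(i,j,\alpha,a)$ is optimal.

It remains to exclude the case $u=\infty$ and $\alpha>\max\{\delta,S\min_G\rho_G\}$. Here $\alpha\le S\max_G\rho_G$, so the first block has marginal value $\rho_Gf(y_G)=\alpha$ per unit of budget. The last block is at level $\beta$ and has marginal value $S\min_G\rho_G<\alpha$. Move a small amount of budget from the last block to the first. This is feasible because $a<\beta$ and the levels have no upper bound. Since $f$ is continuous, it increases the objective, a contradiction.

For a triangular distribution, $\xi$ is continuous at $0$ and $\xi(0)=1$ maximizes $F$. The same argument then applies with $\delta=0$.

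(ii) Put $t=\alpha/\bar\alpha_i$. Each function in (1) has the form $\sum_Gw(G)g(\theta_Gt)$, where $g$ is tame on $[0,1]$, $0<\theta_G\le1$, and $\sum_Gw(G)\le1$. For $0<\theta\le1$,
$$\theta\min(t,1-t)\le\min(\theta t,1-\theta t).$$
Hence $g(\theta t)$ is tame with the same constants as $g$, and so is the sum. ∎

#### A.1.6 Lemma 4

Rescale the domain to $[0,1]$. On the two end intervals of length $h=(\delta/2M)^{1/\gamma}$, use the constant sampled at the inner endpoint. By the first tameness condition, the error is at most $\delta$.

Put $\theta=\frac14(\delta/8M)^{1/r}$. Divide $[h,1-h]$ into $O(\theta^{-1}\log(1/h))$ intervals, such that an interval with midpoint $t$ has half-length at most $\theta\gamma\min(t,1-t)$. On such an interval, Cauchy's estimates bound the error of the degree-$r$ Taylor polynomial by $2M\theta^{r+1}\le4^{-r}\delta/4$.

Interpolation at $r+1$ equally spaced points has norm at most $2^r$, since its $k$th Lagrange polynomial is bounded by $\binom rk$. Interpolating the approximate samples therefore has error at most $(1+2^r)4^{-r}\delta/4+\delta/4\le\delta$. ∎

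#### A.1.7 Lemma 5

For a set $Z$ with label $i$ and a real number $C$, define
$$R_Z(C)=\{\omega\in\mathbb R:\ \exists(b,v,a,p)\in Z,\ \ b+(C-C_i)a\le B',\ \ v+(\omega-W_i)p>T\}.$$
This set is open, and it is closed upward because $p\ge0$. It therefore equals $(\Gamma_Z(C),\infty)$ for some $\Gamma_Z(C)\in[-\infty,\infty]$. An index $j$ must be listed exactly when
$$W_j>\min_{Z:\ i(Z)\le j}\Gamma_Z(C_j).$$

The condition $\Gamma_Z(C)\le\Gamma_{Z'}(C)$ says that $R_{Z'}(C)\subseteq R_Z(C)$, which is a formula in $C$ of bounded size and degree. It thus defines a bounded number of intervals and points, computable in constant time. Hence the envelope bound applies.

Sort the sets by label, place them at the leaves of a balanced tree, and compute the lower envelope of every subtree. The sets with label at most $j$ form a union of $O(\log\nu)$ subtrees. Locating $C_j$ in their envelopes takes $O(\log^2\nu)$ time. This proves the first claim.

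For a fixed $j$, the best value $z_j$ in (2) takes $O(\nu)$ time to compute. Begin with any $T$ below the optimum, for example one less than the smallest coordinate $v$ in any set. List the indices with $z_j>T$, choose one uniformly at random, and set $T=z_j$. Repeat until the list is empty. From a list of length $m$, the next list has length at most $l$ with probability at least $(l+1)/m$, for $0\le l<m$. The expected number of rounds is therefore $O(\log n)$. Each threshold is defined by one set and one index, so the formulas remain of bounded size. ∎

#### A.1.8 Theorem 2

(a) First suppose that $F$ has $m$ linear pieces. By Lemma 2, $V_i$ is the value of a fractional knapsack problem with one item for each pair of a block and a piece of $F$ above $\beta$. Sorting the items gives this concave, piecewise-linear function in $O(nm\log(nm))$ time.

For each $j\ge i$ and each piece of $F$ below $\beta$, the function
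$$V_i(1-(C_j-C_i)a)+(W_j-W_i)F(a)$$
is concave on the feasible values of $a$ in that piece. Binary search on the slopes of $V_i$ maximizes it. By Lemma 1, the best result is optimal. The total time is $O(n^2m\log(nm))$.

For a general S-curve with density at most $S$, start with $[0,\beta]$ and $[\beta,1]$. Bisect any interval on which $F$ differs from its chord by more than $\epsilon/4$ at the midpoint. If an interval at depth $k$ is bisected, the slope of $F$ varies across it by at least $2^k\epsilon$. Each side of the mode thus has at most $\min\{2^k,S2^{-k}/\epsilon\}$ bisections at depth $k$. The total is $O(\epsilon^{-1/2})$.

For a convex or concave function, the largest deviation from a chord is at most twice the deviation at the midpoint. The final chords therefore form an S-curve within $\epsilon/2$ of $F$. An optimal solution for that curve is $\epsilon$-optimal for $F$.

(b) Take $c=w=(1,1)$ and $B=1$. Let $F_0$ be the triangular CDF with mode $1/2$, so that $F_0(y)+F_0(1-y)=1$. For small $\epsilon$, divide $[0,1/2]$ into $m=\lfloor(256\epsilon)^{-1/2}\rfloor$ intervals of length $\ell=1/(2m)$.

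On the $k$th interval, with rescaled coordinate $t\in[0,1]$, put $\psi_k=\ell^2t^2(1-t)^2$. Put $\psi_k=0$ elsewhere, and let $F_k=F_0+\psi_k$. On $(0,1/2)$ we have $F_0''=4$ and $\psi_k''\ge-1$ wherever it is defined. Thus $F_k$ has a continuous, strictly unimodal density bounded by $2$.

A feasible solution has $x_2\le1/2$ and value at most $1+\psi_k(x_2)$, with equality when $x_1=1-x_2$. The optimum is $1+\ell^2/16\ge1+4\epsilon$. Since $W=2$, an $\epsilon$-optimal solution must place $x_2$ in the interior of interval $k$.

Evaluations outside that interior give the same answers as $F_0$. Fix the random choices of an algorithm that makes at most $q$ evaluations, and run it on $F_0$. It can succeed on $F_k$ only if one of these $q$ points, or the output $x_2$, lies in the interior of interval $k$. For uniformly random $k$, the success probability is at most $(q+1)/m$. ∎

#### A.1.9 Lemma 6

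For $l=1,\dots,\lfloor1/\epsilon\rfloor$, mark the first index $k$ with $W_k\ge l\epsilon W$. Merge each unmarked node into the next marked node, and discard the nodes after the last mark. Given a feasible $x$, lower each level to that of the first marked node at or after it, or to zero if there is none. For each positive severity, the served set $\{1,\dots,k\}$ shrinks to the last mark at or before $k$, if any. This removes less than $\epsilon W$ weight. ∎

#### A.1.10 Theorem 3

*Choice of levels.* Put $\delta=\epsilon/3$. Let $\kappa$ be the least total node cost of a path from the source to a node with customers. It takes one shortest-path computation. Put $p=F(\min\{1,B/\kappa\})$. Fortifying that path uniformly shows that $z^*\ge p$. Also, every feasible $x$ satisfies $F(t_k(x))\le p$ whenever $w_k>0$. We may thus assume $p>0$.

Let $q_l=p(1+\delta)^{-l}$ for $0\le l\le L$, where $L$ is least with $q_L\le\delta p/W$. Let $\bar F(y)$ be the largest $q_l\le F(y)$, or zero if there is none. Whenever $F(y)\le p$,
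$$F(y)\ge\bar F(y)\ge\frac{F(y)}{1+\delta}-\frac{\delta p}{W}.$$
Hence the optimum for $\bar F$ is at least $(1-2\delta)z^*$.

Let $\Lambda$ consist of $0$ and the quantiles $\min\{y\in[0,1]:F(y)\ge q_l\}$. Rounding down to $\Lambda$ commutes with maxima and minima and preserves $\bar F$. We may therefore restrict the levels to $\Lambda$, which has $O(\delta^{-1}\log(W/\delta))$ elements. We may also assume that $x=t(x)$.

*Certifying service.* Given levels and a linear order of the nodes, call a node *supported* if it is the source, or has an earlier in-neighbor whose level is at least its own. We claim that $x=t(x)$ if and only if some order supports every node.

If such an order exists, following supporting nodes backward from $k$ reaches the source through levels at least $x_k$. Conversely, suppose $x=t(x)$. Order the nodes by decreasing level. Among nodes of level $y$, order by distance from the source in the subnetwork of nodes with level at least $y$. Each node other than the source is then supported by its predecessor on a shortest path in that subnetwork.

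*Dynamic program.* For fixed $\tau$, a binary tree decomposition with $O(n)$ bags, width at most $3\tau+2$, and depth $O(\log n)$ can be computed in linear time (Bodlaender, 1996; Bodlaender and Hagerup, 1998). Add an empty root bag, and let $h$ be the number of layers.

For a bag $X$, let $N_X$ be the union of the bags in its subtree. A *partial solution* gives levels and an order on $N_X$ that support every node of $N_X\setminus X$. Its cost and value are the sums of $c_kx_k$ and $w_k\bar F(x_k)$ over $N_X\setminus X$. Its *state* records the levels on $X$, the order on $X$, and which nodes of $X$ are supported within $N_X$. There are $O(|\Lambda|^{3\tau+3})$ states.

To process $X$, choose levels and an order on $X$. For each child, choose a stored partial solution that agrees with them on the shared nodes. Two linear orders that agree on their intersection have a common extension, and the node sets of different children meet only within $X$. The chosen orders therefore extend to $N_X$.

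Every arc within $N_X$ lies within $X$ or within the node set of one child, so the states determine which nodes are supported. Accept the combination if each node in a child's bag but outside $X$ is supported. Add the costs and values of these nodes to those of the children. Every partial solution arises in this way from partial solutions of the children, and acceptance depends only on the states.

*Trimming.* Positive values lie in $[q_L,Wp]$. Divide this range into geometric classes of ratio $1+\delta/h$, and add a class for zero. For each state and class, store only a cheapest partial solution, represented by pointers to its children.

By induction, each partial solution whose subtree has $l$ layers has a stored counterpart with the same state, no greater cost, and value at least $(1+\delta/h)^{-l}$ times its own. The best stored solution at the root that meets the budget thus has value at least
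$$e^{-\delta}(1-2\delta)z^*\ge(1-\epsilon)z^*.$$
There are $O(h\delta^{-1}\log(W/\delta))$ classes, so each bag takes $O\big((\epsilon^{-1}\log(nW))^{O(\tau)}\big)$ time. ∎

### A.2 Probability Distribution Examples

We prove Proposition 3. Each listed density has the required continuity and monotonicity.

**The convex part.** For the triangular, normal, logistic, and Cauchy distributions, the restriction of $F$ to $[0,\beta]$ extends holomorphically to a neighborhood of that interval. For the other families, $f$ is holomorphic and bounded in a narrow sector $\{0<|z|<\beta',\ |\arg z|<\theta\}$, where $\beta<\beta'<1$. Here we use the fact that an interior mode forces the gamma, Weibull, and beta shape parameters to exceed $1$. In each case, $F$ is tame on $[0,\beta]$.

**The concave part.** It suffices to find $\gamma>0$ such that, for every $s\in(0,S)$, the function $\xi$ extends holomorphically to the disk $|z-s|<\gamma\min(s,S-s)$ and satisfies
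$$|\xi(z)-\beta|=O\big(s^{-1/2}(S-s)^{1/2}\big)\tag{4}$$
there. Indeed, Cauchy's estimate then bounds $\chi_\infty'=\xi+z\xi'$ and $\varphi_\infty'=z\xi'$ by $O((s(S-s))^{-1/2})$ on the disk of half the radius. Both functions are thus bounded on these disks and Hölder continuous with exponent $1/2$ on $[0,S]$.

For the triangular distribution, $\xi$ is affine and (4) is immediate. For the other families, $f$ is analytic in the interior of its support, with $f'<0$ beyond $\beta$. The inverse function theorem gives (4) on compact subsets of $(0,S)$. Also $f''(\beta)<0$, so near $S$ the function $\xi-\beta$ is a holomorphic function of $\sqrt{S-z}$ that vanishes at zero. This gives (4) near $S$.

It remains to consider small $s$. Put $L=\log(S/z)$. For $\gamma\le1/2$, this lies within distance $1$ of the large positive number $L_0=\log(S/s)$. With $\sigma$ the usual spread parameter, four of the inverses are explicit.

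| Distribution | $\xi(z)$ |
|---|---|
| Normal | $\beta+\sigma\sqrt{2L}$ |
| Log-normal | $\beta\exp(\sigma\sqrt{2L})$ |
| Logistic | $\beta+2\sigma\operatorname{arcosh}(e^{L/2})$ |
| Cauchy | $\beta+\sigma\sqrt{e^L-1}$ |

Each is holomorphic on the disk and is $O(e^{L_0/2})=O(s^{-1/2})$.

For the gamma distribution put $\omega=\xi/\beta$, and for the Weibull distribution with shape $k$ put $\omega=(\xi/\beta)^k$. In both cases, $\omega=1+\log\omega+\lambda L$ for a constant $\lambda>0$. For large $L_0$, the right-hand side is a contraction of the disk $|\omega-\lambda L_0|\le\lambda L_0/2$. Its fixed point is holomorphic in $L$ and is $O(L_0)$, which gives (4).

Finally, for a beta density proportional to $y^{p-1}(1-y)^{q-1}$, the function $f^{1/(q-1)}$ extends analytically through $y=1$ with a simple zero there. Hence $\xi$ is a bounded holomorphic function of $z^{1/(q-1)}$ near zero, and (4) follows. ∎
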